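# The Critical Hölder Exponent of the Descent Dai–Liao Projection Method with $p>1/2$ for Strictly Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The descent Dai–Liao projection method of Abubakar, Kumam and Awwal has parameters $p\ge1/4$ and $q\le0$, and was analysed for Lipschitz strongly monotone equations. We determine how far the smoothness assumption can be relaxed when $p>1/2$. The method converges on every solvable, convex constrained, strictly monotone equation whose mapping is locally Hölder with exponent $\gamma>\sqrt2-1$. Without constraints, $\gamma=\sqrt2-1$ also suffices. For every smaller exponent, and on every feasible set of dimension at least three, we construct a strongly monotone equation on which the iterates converge to a non-solution. In the plane, continuity and strict monotonicity suffice. For $1/4\le p<1/2$ the method can fail even on a Lipschitz strongly monotone equation in the plane.

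**Keywords:** Monotone equations; Projection method; Dai–Liao parameter; Hölder continuity; Counterexample

**Mathematics Subject Classification:** 65H10; 90C30; 47H05

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. We study the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Many derivative-free methods for (1.1) combine the hyperplane projection of Solodov and Svaiter [13] with a conjugate gradient direction. Abubakar, Kumam and Awwal [2], extending [1], use the descent Dai–Liao directions of Babaie-Kafaki and Ghanbari [3]. This family has two parameters $(p,q)$. It contains the Hager–Zhang choice $(2,0)$ [7] and the Dai–Kou choice $(1,0)$ [4], and the experiments in [2] use $(0.8,-0.1)$. The method, called DLP, is recommended in [2] for nonsmooth equations, and its convergence is stated for Lipschitz strongly monotone mappings.

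For several related methods Lipschitz continuity is unnecessary; see Feng, Sun and Wang [5]. In the general framework reviewed by Jin, Wang and Deng [9], continuity is enough whenever the directions give sufficient descent and have length $O(|F(x_k)|)$. Hamiss, Alshahrani and Syed [8] report convergence without Lipschitz continuity for a Perry-type method, but keep that assumption for their Hager–Zhang-type method. These results do not cover DLP, whose denominator has no safeguard. In unconstrained minimization, a sharp Hölder condition on the Hessian was recently found for the planar DFP method [10].

We show that, for $p>1/2$ and solvable strictly monotone equations, DLP needs much less than Lipschitz continuity, although continuity alone is not enough. On every feasible set of dimension at least three, the critical Hölder exponent is $\sqrt2-1$ (Theorems 4.5 and 5.3). We also show that, under the assumptions of [2] and with a restart at zero denominators, the conclusion of [2, Theorem 4.4] is guaranteed exactly when $p\ge1/2$ (Theorem 4.5 and Proposition 5.4).

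The exponent arises as follows. A failing run has summable step lengths $t_k$, while $\sum|F(x_{k+1})-F(x_k)|^2=\infty$. Hölder continuity alone excludes this for $\gamma\ge1/2$. Below $1/2$, monotonicity still prevents $F$ from oscillating much unless the path bends. A trial point can lie at distance of order $t_k^{1/2}$, so the path can turn by $t_k^{\gamma/2}$ and move sideways by $t_k^{1+\gamma/2}$. The squared change in $F$ is then of order $t_k^{\gamma(2+\gamma)}$, and $\gamma(2+\gamma)=1$ at $\gamma=\sqrt2-1$.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 proves convergence, and Section 5 constructs the counterexamples.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_R$ for the norm of $L^R(\mathbb R)$. The letter $C$ denotes positive constants that may change between lines, and $a\asymp b$ means $b/C\le a\le Cb$.

A mapping is *$\gamma$-Hölder* if on each bounded set it satisfies $|F(x)-F(y)|\le C|x-y|^\gamma$. It is *strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu|x-y|^2$ for some $\mu>0$. A continuous strongly monotone mapping of $\mathbb R^n$ has exactly one zero.

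For $f:\mathbb R\to\mathbb R^n$, put $\Delta_\ell f=f(\cdot+\ell)-f$ and

$$[f]_{s,R}^R=\int_0^\infty\|\Delta_\ell f\|_R^R\,\ell^{-1-sR}\,d\ell\qquad(0<s<1).$$

By Plancherel's theorem, $[f]_{s,2}^2$ is a constant multiple of $\int|\xi|^{2s}|\hat f(\xi)|^2d\xi$ when $f\in L^2$. We use two further known facts.

**Proposition 2.1.** *The projection $P_\Omega$ is nonexpansive, and $\langle x-P_\Omega x,\,w-P_\Omega x\rangle\le0$ for all $x\in\mathbb R^n$ and $w\in\Omega$.*

**Proposition 2.2** (Friz and Victoir [6, Theorem 2]). *Let $P>2$. There is $C=C(P,n)$ such that, for every continuous $f:\mathbb R\to\mathbb R^n$ and all $0\le\tau_0<\dots<\tau_N\le1$,*

$$\sum_k|f(\tau_{k+1})-f(\tau_k)|^2\le C[f]_{1/2,P}^2 .$$

**Assumption A**

(i) Problem (1.1) has a solution $x^*$.

(ii) $F$ is continuous and strictly monotone, that is, $\langle F(x)-F(y),x-y\rangle>0$ for $x\ne y$.

## 3 The Algorithm

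Write $F_k=F(x_k)$ and $y_k=F_{k+1}-F_k$, and define

$$b(\Phi,y,U)=\frac{\langle\Phi,y\rangle}{\langle y,U\rangle}-p\,\frac{|y|^2\langle\Phi,U\rangle}{\langle y,U\rangle^2}+q\,\frac{\langle\Phi,U\rangle}{|U|^2}.$$

After substituting $s_k=\alpha_kd_k$, the direction of [2, (3.2)] becomes

$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+b(F_{k+1},y_k,d_k)\,d_k. \tag{3.1}$$

The case $\langle y_k,d_k\rangle=0$ is left undefined in [2]. In that case we restart with $d_{k+1}=-F_{k+1}$. No restart occurs in our counterexamples. The stopping tolerance is zero throughout.

**Algorithm 3.1 (DLP).**

*Step 0.* Choose $x_0\in\Omega$, $\rho,\sigma\in(0,1)$, $p\ge1/4$ and $q\le0$. Set $k=0$.

*Step 1.* Stop if $F_k=0$. Otherwise form $d_k$ by (3.1).

*Step 2.* Let $z_k$ be the first of the points $z=x_k+\rho^jd_k$, $j=0,1,\dots$, with

$$\langle F(z),x_k-z\rangle\ge\sigma|F(z)|\,|x_k-z|^2. \tag{3.2}$$

*Step 3.* Stop if $z_k$ solves (1.1). Otherwise put

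$$\nu_k=\frac{F(z_k)}{|F(z_k)|},\qquad t_k=\langle\nu_k,x_k-z_k\rangle,\qquad x_{k+1}=P_\Omega(x_k-t_k\nu_k),$$

increase $k$ and return to Step 1.

The vector $b(\Phi,y,U)U$ does not change when $U$ or $y$ is rescaled. Put $u_k=d_k/|d_k|$ and $c_k=-\langle F_k,u_k\rangle$. For a fixed $k$, abbreviate

$$G=|F_{k+1}|,\qquad a=-\langle F_{k+1},u_k\rangle,\qquad \eta=\langle y_k,u_k\rangle,$$

so that $c_k=a+\eta$. If $\eta\ne0$, put also $w=ay_k/\eta$, $b=b(F_{k+1},y_k,u_k)$ and $m=ab$. Direct expansion gives

$$m=\langle F_{k+1},w\rangle+p|w|^2-qa^2,\qquad c_{k+1}|d_{k+1}|=G^2+m,\qquad |d_{k+1}|^2=G^2+2m+b^2. \tag{3.3}$$

## 4 Global convergence analysis

We control $c_k$ directly and do not assume that the directions are bounded. The first lemma refines the completion of squares used for descent in [7].

**Lemma 4.1.** *Let $p\ge1/2$. Then $-\langle F_k,d_k\rangle\ge|F_k|^2/2$, so Step 2 terminates. Moreover, with $C=C(p,q)$,*

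$$c_k\le c_{k+1}+|\eta|,\qquad |\eta|\le Cc_{k+1}|y_k|/G. \tag{4.1}$$

*If $p>1/2$ and $c_{k+1}\le G/2$, then also*

$$c_k^2\le c_{k+1}^2\big(1+C|y_k|^2/G^2\big). \tag{4.2}$$

*Proof.* If $\eta=0$, then $d_{k+1}=-F_{k+1}$ and $c_{k+1}=G\ge c_k$, and the claims are immediate. Otherwise (3.3) gives

$$G^2+2m\ge|F_{k+1}+w|^2+(2p-1)|w|^2\ge0, \tag{4.3}$$

$$(c_{k+1}^2-a^2)|d_{k+1}|^2=(G^2+2m)(G^2-a^2). \tag{4.4}$$

Thus $G^2+m\ge G^2/2$ and $c_{k+1}\ge|a|$. This proves descent and the first part of (4.1).

Let $T=|y_k|/|\eta|\ge1$. Then $|w|=|a|T$ and $|b|\le T(G+p|w|)+|q|G$, so

$$|d_{k+1}|\le CT(G+|w|).$$

If $|w|\ge G$, then $c_{k+1}\ge|a|\ge G/T$. If $|w|<G$, then $c_{k+1}\ge G^2/(2|d_{k+1}|)\ge G/(CT)$. This completes (4.1).

If $p>1/2$, then (4.3) gives $G^2+2m\ge(G+|w|)^2/C$. If also $c_{k+1}\le G/2$, then $G^2-a^2\ge3G^2/4$. Hence (4.4) yields

$$c_{k+1}^2\ge a^2+\frac{G^2\eta^2}{C|y_k|^2}.$$

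The Cauchy–Schwarz inequality applied to $c_k=a+\eta$ gives (4.2). □

**Lemma 4.2.** *Let Assumption A hold and $p\ge1/2$. Suppose that an infinite run does not converge to $x^*$. Then $\sum t_k<\infty$, the sequences $x_k$ and $z_k$ tend to a point $\bar x$ with $F(\bar x)\ne0$, and $c_k\to0$.*

*Proof.* By (3.2),

$$0<|z_k-x_k|\le(t_k/\sigma)^{1/2}. \tag{4.5}$$

As in [13], nonexpansiveness gives

$$|x_{k+1}-x^*|^2\le|x_k-x^*|^2-t_k^2-2t_k\langle\nu_k,z_k-x^*\rangle .$$

The last inner product is nonnegative. So $t_k\to0$, and $|x_k-x^*|$ decreases to a positive limit. By (4.5), the $z_k$ eventually lie in a compact set that excludes $x^*$. On that set $\langle F(z),z-x^*\rangle/|F(z)|$ has a positive minimum. Hence $\sum t_k<\infty$. Since $|x_{k+1}-x_k|\le t_k$, both sequences converge to some $\bar x\ne x^*$, and $F(\bar x)\neq0$ by strict monotonicity.

By Lemma 4.1, $|d_k|\ge|F_k|/2$ stays away from zero. For large $k$ the point $\tilde z_k=x_k+(z_k-x_k)/\rho$ was therefore tried and rejected:

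$$-\langle F(\tilde z_k),u_k\rangle<\sigma|F(\tilde z_k)|\,|\tilde z_k-x_k|\to0 .$$

Since $F(\tilde z_k)-F_k\to0$ and $c_k>0$, we get $c_k\to0$. □

We next interpolate the first $N$ steps. Put $\tau_k=\sum_{j<k}t_j$ and $v_k=(x_{k+1}-x_k)/t_k$, so that $|v_k|\le1$. Let $\nu$ and $v$ equal $\nu_k$ and $v_k$ on $I_k=[\tau_k,\tau_{k+1})$ for $k<N$, and vanish elsewhere. The curve

$$X(\tau)=x_0+\int_{-\infty}^\tau v$$

stays in $\Omega$ and satisfies $X(\tau_k)=x_k$ for $k\le N$. Proposition 2.1 gives

$$\langle\nu_k+v_k,\;x_{k+1}-w\rangle\le0\qquad(w\in\Omega). \tag{4.6}$$

The next lemma shows that the constraint preserves fractional regularity. For related time regularity results on evolution inequalities, see Savaré [12].

**Lemma 4.3.** *For $0<s<1/2$ we have $[v]_{s,2}\le C[\nu]_{s,2}$, with $C$ depending only on $s$.*

*Proof.* Put $M_\ell v=\Delta_\ell X/\ell$. We claim that

$$\langle\nu+v,\;v-M_\ell v\rangle\le0\quad\text{on }\mathbb R .$$

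Outside $[0,\tau_N)$ the first factor vanishes. If $\tau\in I_k$ and $\tau+\ell\le\tau_{k+1}$, the second factor vanishes. For the other $\tau\in I_k$,

$$\ell(v-M_\ell v)(\tau)=(\tau+\ell-\tau_{k+1})v_k+\big(x_{k+1}-X(\tau+\ell)\big).$$

The claim then follows from (4.6) with $w=x_k$ and with $w=X(\tau+\ell)$.

The Fourier multiplier of $M_\ell$ is $(e^{i\ell\xi}-1)/(i\ell\xi)$. Integrating the claim therefore gives

$$\int\Big(1-\frac{\sin\ell\xi}{\ell\xi}\Big)|\hat v|^2d\xi\le2\int\min\{|\ell\xi|,1\}\,|\hat\nu|\,|\hat v|\,d\xi .$$

Multiply by $\ell^{-1-2s}$ and integrate over $\ell>0$. Since $0<2s<1$, we obtain

$$\int|\xi|^{2s}|\hat v|^2d\xi\le C\int|\xi|^{2s}|\hat\nu|\,|\hat v|\,d\xi .$$

The left side is finite because $v$ has finitely many steps. The Cauchy–Schwarz inequality finishes the proof. □

The following lemma is where monotonicity improves on Hölder continuity. Its first step adapts the test-point proof of cocoercivity for convex gradients, and its last step is Marchaud's classical argument.

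**Lemma 4.4.** *Let $F$ be monotone and $\gamma$-Hölder with $1/3<\gamma<1/2$, and let $K$ be a closed ball. Put*

$$Q=1+\gamma,\qquad P=1+\frac1\gamma\in(3,4),\qquad s_0=\frac1{2\gamma}-1 .$$

*There is a constant $C$ such that every Lipschitz curve $X:\mathbb R\to K$ with compactly supported derivative satisfies*

$$[F\circ X]_{1/2,P}^P\le C\,[X']_{s_0,Q}^Q .$$

*Proof.* Let $x^\pm\in K$ have midpoint $\hat x$, and put

$$S=F(x^+)+F(x^-)-2F(\hat x),\qquad \Gamma=\langle F(x^+)-F(x^-),x^+-x^-\rangle .$$

Let $H\ge\sup_K|F|$ be a positive Hölder constant for $F$ on the unit neighbourhood of $K$. Add the monotonicity inequalities for the pairs $(x^+,\hat x+w)$ and $(x^-,\hat x+w)$. For $|w|\le1$ this gives

$$\langle S,w\rangle\le\Gamma/2+2H|w|^{1+\gamma}.$$

Taking $w$ along $S$ with $|w|^\gamma=|S|/(4H)$ yields $|S|^P\le C\Gamma$.

Put $f=F\circ X$ and

$$A(\ell)=\|\Delta_\ell^2X\|_Q^Q,\qquad B(\ell)=\int\langle\Delta_\ell f,\Delta_\ell X\rangle\,d\tau\ge0 .$$

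Take $x^-=X(\tau)$ and $x^+=X(\tau+2\ell)$. Then $|\hat x-X(\tau+\ell)|=|\Delta_\ell^2X(\tau)|/2$, so $|\Delta^2_\ell f|\le|S|+C|\Delta_\ell^2X|^\gamma$. Since $\gamma P=Q$,

$$\|\Delta_\ell^2f\|_P^P\le C\big(B(2\ell)+A(\ell)\big). \tag{4.7}$$

The parallelogram identity and translation invariance give

$$4B(\ell)=B(2\ell)+\int\langle\Delta_\ell^2f,\Delta_\ell^2X\rangle\,d\tau .$$

The exponents $P$ and $Q$ are conjugate. By Young's inequality and (4.7), for each $\varepsilon>0$,

$$4B(\ell)\le(1+\varepsilon)B(2\ell)+C_\varepsilon A(\ell). \tag{4.8}$$

Let $d\mu=\ell^{-1-P/2}d\ell$. Since $A(\ell)\le\ell^Q\|\Delta_\ell X'\|_Q^Q$ and $P/2-Q=s_0Q$, we have $\int A\,d\mu\le[X']_{s_0,Q}^Q$. Both $B(\ell)$ and $\|\Delta_\ell f\|_P^P$ are $O(1+\ell)$, so they are $\mu$-integrable on $(\ell_0,\infty)$ for every $\ell_0>0$.

As $P<4$, we can fix $\varepsilon$ with $(1+\varepsilon)2^{P/2}<4$. Integrate (4.8) over $(\ell_0,\infty)$, absorb the first term on the right, and let $\ell_0\to0$. This gives $\int B\,d\mu\le C\int A\,d\mu$. By (4.7),

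$$\int\|\Delta_\ell^2f\|_P^P\,d\mu\le C[X']_{s_0,Q}^Q .$$

Finally, let $J$ be the norm of $\ell\mapsto\|\Delta_\ell f\|_P$ in $L^P((\ell_0,\infty),\mu)$. The identity $2\Delta_\ell=\Delta_{2\ell}-\Delta_\ell^2$ gives

$$2J\le\sqrt2\,J+C[X']_{s_0,Q}^{Q/P}.$$

Absorb the first term and let $\ell_0\to0$. □

**Theorem 4.5.** *Let Assumption A hold. Algorithm 3.1 stops at $x^*$ or converges to $x^*$ in each of the following cases:*

*(i) $p>1/2$ and $F$ is $\gamma$-Hölder with $\gamma>\sqrt2-1$;*

*(ii) $p>1/2$, $\Omega=\mathbb R^n$ and $F$ is $(\sqrt2-1)$-Hölder;*

*(iii) $p\ge1/2$, and either $F$ is locally Lipschitz or $n\le2$.*

*Proof.* Suppose not, so that Lemma 4.2 applies.

**Cases (i) and (ii).** Lowering $\gamma$ in case (i), we may assume $\gamma<1/2$. Discard finitely many iterations, so that $\sum t_k\le1$ and all $x_k,z_k$ lie in a ball on which $F/|F|$ is $\gamma$-Hölder. Form $\nu$, $v$ and $X$ from the first $N$ remaining steps. The constants below do not depend on $N$.

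If $\tau\in I_i$ and $\tau+\ell\in I_j$ with $i<j$, then $|x_i-x_j|\le t_i+\ell$. By (4.5),

$$|\nu_i-\nu_j|\le C\big(\ell^\gamma+t_i^{\gamma/2}+t_j^{\gamma/2}\big).$$

The points of $I_k$ that leave $I_k$ under a shift by $\ell$ have measure $\min\{t_k,\ell\}$, and the same holds for a shift by $-\ell$. Hence, for $R\in\{1+\gamma,2\}$ and $\ell\le1$,

$$\|\Delta_\ell\nu\|_R^R\le C\Big(\ell^{\gamma R}+\sum_k\min\{t_k,\ell\}\,t_k^{\gamma R/2}\Big).$$

Here the two ends of $[0,\tau_N]$ contribute at most $2\ell\le2\ell^{\gamma R}$. For $\ell>1$, both $\|\Delta_\ell\nu\|_R^R$ and $\|\Delta_\ell v\|_R^R$ are at most $2$. Since

$$\int_0^\infty\min\{t,\ell\}\,\ell^{-1-\gamma R/2}d\ell=Ct^{1-\gamma R/2},$$

we obtain

$$[\nu]_{\gamma/2,R}^R\le C\Big(1+\sum t_k\Big)\le C. \tag{4.9}$$

In case (ii), $v=-\nu$ and $s_0=\gamma/2$, so (4.9) gives $[v]_{s_0,Q}\le C$.

In case (i), $s_0<\gamma/2$, and (4.9) with Lemma 4.3 gives $[v]_{\gamma/2,2}\le C$. For $\ell\le1$ the function $\Delta_\ell v$ is supported in $[-1,1]$, so $\|\Delta_\ell v\|_Q\le C\|\Delta_\ell v\|_2$. Hölder's inequality now gives

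$$[v]_{s_0,Q}^Q\le C+C\int_0^1\big(\ell^{-\gamma/2}\|\Delta_\ell v\|_2\big)^Q\,\ell^{(\gamma/2-s_0)Q}\,\frac{d\ell}\ell\le C .$$

In both cases Lemma 4.4 and Proposition 2.2 yield $\sum_{k<N}|y_k|^2\le C$. Thus $\sum|y_k|^2<\infty$. Inequality (4.2) holds for all large $k$, so $c_k$ stays away from zero. This contradicts Lemma 4.2.

**Case (iii).** By (4.1), $c_k\le c_{k+1}(1+C|y_k|)$. The same contradiction therefore follows once $\sum|y_k|<\infty$. For locally Lipschitz $F$, this follows from $\sum t_k<\infty$. For $n=1$, the identity $c_k=|F_k|$ already contradicts Lemma 4.2.

Let $n=2$ and $\bar\nu=F(\bar x)/|F(\bar x)|$. We have $\langle\bar\nu,u_k\rangle\to0$, and $\langle y_k,u_k\rangle=o(|y_k|)$ by (4.1). In the plane this forces

$$y_k=\pm|y_k|\bar\nu+o(|y_k|).$$

Since $\langle\bar\nu,\bar x-x^*\rangle>0$, inequality (4.6) with $w=x^*$ gives $|v_k|\ge\kappa>0$ for large $k$. With $w=x_k$ it then gives $\langle\nu_k,v_k\rangle\le-\kappa^2$. Monotonicity requires $\langle y_k,v_k\rangle\ge0$, so the sign above is eventually negative. Hence $|y_k|\le2\langle F_k-F_{k+1},\bar\nu\rangle$ for large $k$, and the sum telescopes. □

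## 5 Counterexamples

As in Powell's counterexamples for conjugate gradient methods [11], we choose the iterates first and fit a mapping to them. We work with $\Omega=\mathbb R^n$ until the constraint is restored.

Two scalings will be used.

- Replacing $F$ by $RF(\cdot/R)$, $x_0$ by $Rx_0$ and $\sigma$ by $\sigma/R$ multiplies the whole run by $R$. We may therefore build an example with any convenient $\sigma>0$.
- Multiplying $F$ by $\Lambda>0$ changes neither the test (3.2) at a given trial point nor the step taken from that point. Along the same iterates, it multiplies the directions (3.1) by $\Lambda$.

### 5.1 The first iteration

One iteration can turn $d_0=-F_0$ into a long direction that is almost orthogonal to the residual.

**Lemma 5.1.** *Fix $p,q,\rho$ and $\sigma>0$. Suppose that $x_1$ and $\Phi$ are sufficiently close to $e_1$, the unit vector $u$ is sufficiently close to $e_2$, $\langle\Phi,u\rangle<0$, and $b$ is sufficiently large.*

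*Then there are a point $x_0$, a number $\Lambda=\rho^{-j}$ with $j\ge0$ an integer, and a Lipschitz strongly monotone $F^0$ such that:*

- *$|x_0|<1$, and $F^0(x)=x$ for $|x|\ge1$;*
- *if $F=F^0$ on the unit ball and $F(x_1)=\Phi$, then DLP applied to $\Lambda F$ from $x_0$ produces $x_1$ and $d_1=\Lambda(-\Phi+bu)$.*

*Proof.* Put $a=-\langle\Phi,u\rangle$ and $N=|\Phi|^2-a^2$. For $\eta>0$,

$$b\big(\Phi,\Phi+(a+\eta)u,u\big)=\frac N\eta+\frac{paN}{\eta^2}+(p-1-q)a .$$

This equals $b$ for some small $\eta>0$. Thus $c=a+\eta$ can be made as small as we wish.

Let $\vartheta=\min\{1/2,1/(2\sigma)\}$, and choose $\Lambda=\rho^{-j}$ with $h=\Lambda c\in(\rho\vartheta,\vartheta]$. Let $e$ be the unit vector orthogonal to $u$ that is nearest to $e_1$. Put

$$x_0=x_1-\tfrac h2(e+u),\qquad z_0=x_0+hu .$$

Both $|x_0|^2$ and $|z_0|^2$ are close to $1-h+h^2/2$. So $|x_0|,|z_0|<R_0$ for some $R_0<1$ depending only on $\rho$ and $\sigma$. The affine mapping

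$$L(x)=-cu+\frac c{2h}\,(I+ue^T-eu^T)(x-x_0)$$

satisfies $L(x_0)=-cu$ and $L(z_0)=-\frac c2(e+u)$.

Let $R_1=(1+R_0)/2$. Let $\phi$ rise linearly from $0$ to $1$ on $[R_0,R_1]$, and let $\chi$ fall linearly from $1$ to $0$ on $[R_1,1]$. Extend both by constants and set

$$F^0(x)=\chi(|x|)L(x)+\phi(|x|)x .$$

Almost everywhere, the symmetric part of the Jacobian is at least $\frac c{2h}I$ on $|x|<R_1$, and it is $I+O(c)$ on $|x|>R_1$. Hence $F^0$ is Lipschitz and strongly monotone.

For $\Lambda F$ we have $d_0=hu$. The first trial point $z_0$ gives $\nu_0=-(e+u)/\sqrt2$ and $t_0=h/\sqrt2\ge\sigma h^2$. It is accepted, and $x_0-t_0\nu_0=x_1$. Finally $y_0=\Lambda(\Phi+cu)$, which gives the stated $d_1$. □

### 5.2 Failure below the critical exponent

Fix $\gamma\in(2/5,\sqrt2-1)$ and put

$$\delta=1-\gamma(2+\gamma)\in(0,\tfrac1{25}),\qquad\theta=\frac{1+\rho}2,\qquad\omega=\frac{1-\rho}4,\qquad\theta_\pm=\theta\pm\omega\in(\rho,1).$$

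Write points of $\mathbb R^3$ as $x=(1+s,\xi,\zeta)$. The iterates will approach $e_1$ with steps of order $r^2$, where $r\to0$. A rotation of radius $r$ makes them zigzag in a layer of width of order $r^{2+\gamma}$, across which $F$ changes by order $r^{1-\delta}$. The symbols $O$, $o$ and $\asymp$ below are uniform as $r\to0$.

**The local field.** We need a bounded, Lipschitz, monotone $W:\mathbb R^2\to\mathbb R^2$ with

$$W(w)=(-w_2,w_1)\ \text{ for }|w|\le1,\qquad |DW(w)|\le\frac C{1+|w|}\ \text{ a.e.}$$

Take a Lipschitz cutoff $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and set

$$W(w)=\chi(|w|)(-w_2,w_1)+M\min\{(|w|-1)_+,2\}\frac w{|w|}.$$

The first term has a skew-symmetric Jacobian outside the annulus $2\le|w|\le3$. The Jacobian of the second term is positive semidefinite, and is at least $\frac M2I$ in that annulus. So $W$ is monotone for large $M$.

Let $\psi$ be the projection of $\mathbb R$ onto $[-2,2]$. For small $r>0$, define $V_r:\mathbb R^3\to\mathbb R^3$ to have first component zero and last two components

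$$r^\gamma W\Big(\frac\xi r-\theta,\frac\zeta r\Big)+\psi\Big(\frac\zeta{r^{2+\gamma}}\Big)\big(r^{1+2\gamma},\,r^{1-\delta}\big).$$

Put $V_0=0$. Bounded Lipschitz functions are globally $\gamma$-Hölder, and $r^{1+2\gamma}\le r^{1-\delta}=(r^{2+\gamma})^\gamma$. So the $V_r$ have a common global $\gamma$-Hölder constant. Moreover,

$$|V_r|\le Cr^\gamma,\qquad|\partial_rV_r|\le Cr^{\gamma-1}\ \text{a.e.},\qquad\langle V_r(x)-V_r(\tilde x),x-\tilde x\rangle\ge-\tfrac14r^{\gamma-\gamma^2}|x-\tilde x|^2. \tag{5.1}$$

The second bound uses the decay of $DW$. For the third, the $W$ term is monotone. The $\psi$ term contributes a factor in $[0,1]$ times

$$r^{\gamma-1}\Delta\xi\,\Delta\zeta+r^{-1-\gamma-\delta}(\Delta\zeta)^2\ge-\tfrac14r^{\gamma-\gamma^2}(\Delta\xi)^2 .$$

If $|\xi/r-\theta|\le\theta_+$ and $|\zeta|\le2r^{2+\gamma}$, the two contributions to the second component of $V_r$ cancel, and

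$$V_r(x)=\big(0,\;0,\;r^\gamma(\xi/r-\theta)+r^{-1-\gamma-\delta}\zeta\big). \tag{5.2}$$

**States.** A *state* is a tuple $(r,x,U,h,D)$, with $r>0$ small, $x=(1+s,\xi,\zeta)$ and $U=(A,1,B)$, that satisfies

$$0\le s\le r^{\delta/2},\quad|\xi|\le r^{1+\delta/2},\quad|\zeta|\le r^{2+\gamma},\quad0\le A\le r^{1+\delta/2},\quad|B|\le r^{1+\gamma}, \tag{5.3}$$

$$h\in\{\theta_-r,\theta_+r\},\qquad r^{-3}\le D\le r^{-3}/\rho,\qquad h/D\in\{1,\rho,\rho^2,\dots\}.$$

It represents the iterate $x$, the direction $DU$ and the trial point $z=x+hU$. The intended values of $F$ at $x$ and $z$ are

$$\Phi=x+V_r(x)-ge_2,\qquad\Psi=z+V_r(z)-ge_2,$$

where the scalar $g$ is defined by $\langle\Phi,U\rangle=-r$. The next iterate is then $x-\lambda\Psi$, with $\lambda=-h\langle\Psi,U\rangle/|\Psi|^2$.

Formula (5.2) applies at both $x$ and $z$. For $h=\theta_\pm r$, the bounds (5.3) give $g=r+o(r)$ and

$$\begin{gathered}\Phi=\big(1+o(1),\,O(r),\,O(r^\gamma)\big),\qquad\Psi=\big(1+o(1),\;h-r+o(r),\;(\pm\omega+o(1))r^\gamma\big),\\ \langle\Psi,U\rangle=h-r+o(r),\qquad\lambda=\big(\theta_\pm(1-\theta_\pm)+o(1)\big)r^2 .\end{gathered} \tag{5.4}$$

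None of these quantities depends on $D$. We build the run backwards.

**Lemma 5.2.** *Every state $(r',x',U',h',D')$ with $\varrho=r'$ sufficiently small has a predecessor state $(r,x,U,h,D)$ such that, with $y=\Phi'-\Phi$,*

$$x'=x-\lambda\Psi,\qquad D'U'=-\Phi'+b(\Phi',y,U)\,U, \tag{5.5}$$

$$\langle y,U\rangle\asymp\varrho^{3-\delta},\qquad r-r'\asymp\varrho^{3-\delta},\qquad|g-g'|\le C\varrho^{2+\gamma-\delta}. \tag{5.6}$$

*Proof.* In this proof, numerical subscripts on $\Phi'$ and $y$ denote components. Put

$$b=D'+\Phi'_2\asymp\varrho^{-3},\qquad U=\frac{D'U'+\Phi'}b=U'+\frac{\Phi'-\Phi'_2U'}b .$$

The second component of $U$ is $1$. By (5.4),

$$0<A-A'=O(\varrho^3),\qquad B-B'=O(\varrho^{3+\gamma}),\qquad a:=-\langle\Phi',U\rangle=\varrho+O(\varrho^3).$$

Choose a sign $\epsilon$ with $\epsilon\zeta'\le0$, and put $\kappa=\omega\theta_\epsilon(1-\theta_\epsilon)/2$. For a constant $K>1$ to be fixed, consider the box of pairs $(x,\eta)$ defined by

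$$0\le s-s'\le\varrho^2,\qquad|\xi-\xi'|\le\varrho^3,\qquad\kappa\le\frac{\epsilon(\zeta-\zeta')}{\varrho^{2+\gamma}}\le1,\qquad\frac1K\le\frac\eta{\varrho^{3-\delta}}\le K .$$

For such a pair put $r=a+\eta$ and $h=\theta_\epsilon r$. Then $r-\varrho\asymp\varrho^{3-\delta}$.

We check (5.3) throughout the box. When $\varrho$ is replaced by $r$, the bounds $\varrho^{\delta/2}$, $\varrho^{1+\delta/2}$ and $\varrho^{1+\gamma}$ increase by amounts of order

$$\varrho^{2-\delta/2},\qquad\varrho^{3-\delta/2},\qquad\varrho^{3+\gamma-\delta}.$$

These dominate the changes in $s$, in $\xi$ and $A$, and in $B$, respectively. The choice of $\epsilon$ gives $|\zeta|\le\varrho^{2+\gamma}$. Thus (5.3) holds, and so does (5.4).

By the definition of $g$, we have $\langle y,U\rangle=r-a=\eta$. Using (5.2) for the third component,

$$y_1=O(\varrho^2),\qquad y_3=\varrho^{-1-\gamma-\delta}(\zeta'-\zeta)+O(\varrho^{2+\gamma-\delta}),\qquad y_2=\eta-Ay_1-By_3=O(\varrho^{2+\gamma-\delta}).$$

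Hence $\frac\kappa2\varrho^{1-\delta}\le|y|\le2\varrho^{1-\delta}$ for small $\varrho$. Since $g-g'=y_2+\xi-\xi'$, all of (5.6) holds throughout the box.

The equation $b(\Phi',y,U)=b$ is equivalent to $\eta^2=Z$, where

$$Z=\frac{pa|y|^2+\eta\langle\Phi',y\rangle}{b+qa/|U|^2}.$$

Here $pa|y|^2\asymp\varrho^{3-2\delta}$ with constants independent of $K$, while $\eta\langle\Phi',y\rangle=O(K\varrho^{4-2\delta})$. We can therefore fix $K$ so that

$$K^{-1}\varrho^{3-\delta}\le\sqrt Z\le K\varrho^{3-\delta}$$

throughout the box, for all small $\varrho$. By (5.4), the point $x'+\lambda\Psi$ satisfies the first three conditions of the box.

Thus $(x,\eta)\mapsto(x'+\lambda\Psi,\sqrt Z)$ maps the box continuously into itself. Brouwer's theorem gives a fixed point, which satisfies (5.5). Finally choose $D=h\rho^{-j}$ in $[r^{-3},r^{-3}/\rho]$. □

**Theorem 5.3.** *Let $0<\gamma<\sqrt2-1$, $p\ge1/4$, $q\le0$ and $\rho,\sigma\in(0,1)$. Let $\Omega\subset\mathbb R^n$ be a closed convex set of dimension at least three. There are a strongly monotone $\gamma$-Hölder mapping $F$, with its zero in $\Omega$, and a point $x_0\in\Omega$ such that Algorithm 3.1 never stops or restarts, and $x_k\to\bar x$ with $F(\bar x)\ne0$.*

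*Proof.* Raising $\gamma$, we may assume $\gamma>2/5$. We first take $\Omega=\mathbb R^3$ and any fixed $\sigma\le\omega/2$.

**An infinite chain.** Fix a small $r_*>0$. Start from a state with $x=e_1$, $U=e_2$ and $r$ much smaller than $r_*$. Apply Lemma 5.2 repeatedly until $r\ge r_*$. By (5.6) this happens after finitely many steps, and no step more than doubles $r$. Number the states $1,2,\dots$, beginning with the one constructed last.

As the starting value of $r$ tends to zero, these chains become arbitrarily long. Their $k$-th states have $r\in[2^{1-k}r_*,2r_*]$, so they lie in a compact set. Conditions (5.5) and (5.6), taken together, are closed. A diagonal subsequence therefore gives an infinite chain of states $(r_k,x_k,U_k,h_k,D_k)$, $k\ge1$, each a predecessor of the next.

By (5.6), $r_k\downarrow0$. By (5.3)–(5.5),

$$x_k\to e_1,\qquad s_k\downarrow0,\qquad s_k-s_{k+1}\asymp r_k^2 .$$

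**The mapping.** Define continuous functions $r(s)$ and $g(s)$ as follows. They vanish for $s\le0$ and equal $r_1,g_1$ for $s\ge s_1$. For $k\ge2$ they equal $r_k,g_k$ on $[s_k,(s_k+s_{k-1})/2]$. They are affine on the remaining intervals. By (5.6), for almost every $s>0$,

$$\Big|\frac{dr}{ds}\Big|\le Cr(s)^{1-\delta},\qquad\Big|\frac{dg}{ds}\Big|\le Cr(s)^{\gamma-\delta}.$$

Put

$$E(x)=V_{r(s)}(x)-g(s)e_2 .$$

By (5.1), $E$ is Lipschitz in $s$ with constant $Cr_*^{\gamma-\delta}$. It is also uniformly $\gamma$-Hölder in $(\xi,\zeta)$, so it is $\gamma$-Hölder. The Lipschitz bound in $s$ and (5.1) give

$$|E|\le\varepsilon_*,\qquad\langle E(x)-E(\tilde x),x-\tilde x\rangle\ge-\varepsilon_*|x-\tilde x|^2, \tag{5.7}$$

where $\varepsilon_*\to0$ as $r_*\to0$.

Let $\Phi_k,\Psi_k$ be the vectors belonging to the $k$-th state. Write $D_1U_1+\Phi_1=bu$ with $b>0$ and $|u|=1$. Then $-b\langle\Phi_1,u\rangle=D_1r_1-|\Phi_1|^2>0$. For small $r_*$, Lemma 5.1 applies to $x_1,\Phi_1,u,b$ and supplies $x_0$, $\Lambda$ and $F^0$. Set

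$$F=F^0+E .$$

On the half-space $s\le0$, which contains the unit ball, $F=F^0$. On the half-space $s\ge0$, $F(x)=x+E(x)$. So $F$ is strongly monotone on each half-space. Splitting a segment where it crosses $s=0$ shows that $F$ is strongly monotone on $\mathbb R^3$. It is $\gamma$-Hölder, and its zero lies in the unit ball because $|E|<1$.

**The run.** We have $0\le h_kA_k\le r_k^{2+\delta/2}=o(r_k^2)$. So the $s$-coordinates of $x_k$ and $z_k=x_k+h_kU_k$ lie in the same interval of constancy of $r(s)$ and $g(s)$. Hence

$$F(x_k)=\Phi_k,\qquad F(z_k)=\Psi_k .$$

Run DLP on $\Lambda F$ from $x_0$. Suppose that it has reached $x_k$ with direction $\Lambda D_kU_k$, as it has for $k=1$. Since $h_k/(\Lambda D_k)$ is a nonnegative power of $\rho$, the point $z_k$ is among the candidates in Step 2.

Every earlier candidate is $x_k+\tilde hU_k$ with $\tilde h\ge h_k/\rho$, and it lies in the half-space $s\ge0$. By (5.7), for small $r_*$,

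$$\langle F(x_k+\tilde hU_k),U_k\rangle\ge-r_k+(1-\varepsilon_*)\,\theta_-r_k/\rho>0 .$$

All these candidates are rejected. The point $z_k$ is accepted, because (5.4) gives

$$-\langle\Psi_k,U_k\rangle\ge(\omega-o(1))r_k\ge\sigma h_k|\Psi_k|\,|U_k|^2 .$$

By (5.5) and (5.6), the next iterate is $x_{k+1}$, the denominator in (3.1) is positive, and the next direction is $\Lambda D_{k+1}U_{k+1}$. By induction the run follows the chain. It converges to $e_1$, where $F(e_1)=e_1\ne0$.

**General data.** Let $\Omega$ and $\sigma$ be as in the statement. The set $\Omega$ contains a three-dimensional ball of radius $2R$, for some $R$ with $R\sigma\le\omega/2$. Build the example above with line search constant $R\sigma$. Its iterates and its zero lie in the ball of radius $2$.

Rescale by $R$, extend the mapping by the identity in the other $n-3$ coordinates, and move the example into $\Omega$ by a rigid motion. The projection $P_\Omega$ then never alters a step. □

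### 5.3 Failure for $p<1/2$

The threshold $1/2$ for $p$ in Theorem 4.5 cannot be lowered, even under the assumptions of [2].

**Proposition 5.4.** *Let $1/4\le p<1/2$, $q\le0$ and $\rho,\sigma\in(0,1)$. There are a Lipschitz strongly monotone mapping on $\Omega=\mathbb R^2$ and a starting point for which Algorithm 3.1 converges, without restarts, to a non-solution.*

*Proof.* Fix $\kappa$ with $p/(1-p)<\kappa<1$, and put $\mu(\xi)=p\xi^2-\xi$. By scaling, we may take $\sigma$ so large that

$$0<1+\mu(\xi)<-\kappa\mu(\xi)\qquad\text{for }1\le\xi\le1+1/\sigma .$$

For small $\varepsilon>0$, apply Lemma 5.1 with $x_1=\Phi=(1+\varepsilon)e_1$ and $\langle\Phi,u\rangle=-\varepsilon$. Run DLP on $\Lambda F^0$, and divide residuals and directions by $\Lambda$ in the formulas below. For large $b$ we have $0<c_1\le2\varepsilon$.

We prove by induction that

$$0<c_k\le2\varepsilon\kappa^{k-1},\qquad|x_k-x_1|\le\sum_{1\le j<k}c_j^2=O(\varepsilon^2).$$

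Under these bounds, every point of the search line has squared norm at least $|x_k|^2-c_k^2>1$. So $F^0$ is the identity on that line. Write $z_k=x_k+hu_k$ and $c'=-\langle z_k,u_k\rangle=c_k-h$. The test (3.2) gives $c'\ge\sigma h$, so

$$\xi:=c_k/c'\in[1,1+1/\sigma].$$

The step length is $t_k=hc'/|z_k|\le c_k^2$, so $x_{k+1}$ also lies outside the unit ball. Thus $y_k=-t_kz_k/|z_k|$. In the notation of (3.3),

$$0<\eta\le c_k^3,\qquad a=(1+o(1))c_k,\qquad w=-\frac a{c'}z_k,\qquad m=\mu(\xi)+o(1),$$

uniformly as $\varepsilon\to0$. Therefore

$$c_{k+1}=\frac{G^2+m}{\sqrt{G^2+2m+m^2/a^2}}=(1+o(1))\,\frac{1+\mu(\xi)}{|\mu(\xi)|}\,c_k\in(0,\kappa c_k].$$

This completes the induction. The iterates converge to a point of norm greater than $1$, where $F^0$ does not vanish. □

In this run $|d_k|\to\infty$ by (3.3). So for $p<1/2$ the boundedness statement [2, Lemma 4.3] fails, as does [2, Theorem 4.4].

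## 6 Conclusions

Let $p>1/2$, which includes the Hager–Zhang and Dai–Kou parameters and those tested in [2]. For unconstrained problems in dimension at least three, DLP solves every solvable, strictly monotone, $\gamma$-Hölder equation if and only if $\gamma\ge\sqrt2-1$. The critical exponent is the same on every closed convex set of dimension at least three, and strong monotonicity does not lower it.

Two boundary questions are not settled here. One is convergence at exactly $\gamma=\sqrt2-1$ in the presence of constraints. The other is the critical exponent for $p=1/2$ in dimension at least three, which our results place in $[\sqrt2-1,\,1]$.
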